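# A Short Proof of the Approximation Bound for Hierarchical Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract** Many labeling problems in vision charge for the groups of labels that a solution uses, and these groups often form a tree. The *hierarchical fusion* (h-fusion) algorithm of Delong, Gorelick, Veksler and Boykov minimizes such energies approximately. Their main theorem assumes non-negative data costs, a semi-metric smoothness cost that is an h-metric, and hierarchical label costs. It states that h-fusion, run to convergence, returns a labeling of energy at most $(2c+c_2)E(f^*)+\sum_L H(L)$. Here $f^*$ is optimal, $H(L)$ is the cost of label group $L$, and $c,c_2$ depend on the costs and the tree. We give a short, self-contained proof. It adds one local-optimality inequality per tree edge and shows that, for each term of the energy, the sum telescopes along a path. Under the same assumptions it gives $\max(2c,c_2)$ in place of $2c+c_2$.

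**Keywords** Energy minimization · Hierarchical models · Label costs · Local search · Approximation bounds

## 1 Introduction

Energy minimization lets us state what a good labeling is before deciding how to find one. Most useful energies are NP-hard to minimize, so we rely on approximate algorithms. A worst-case bound tells us when such an algorithm can be trusted, and a simple proof of the bound tells us why.

Labels often come in nested groups, such as objects within scenes or colors within hues. Delong et al. (2012b) introduced h-fusion for energies whose costs respect such a grouping. The algorithm works from the leaves of a label tree to its root, merging the labelings of each node's children by α-expansion (Boykov et al., 2001). Their main result, Theorem 5 of that paper, bounds the energy of the final labeling.

The published proof derives a recursive inequality between energies restricted to regions of the image. It unrolls this recursion, tracks the region boundaries and label subsets that appear along the way, and uses a separate lemma to prevent over-counting.

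We show that this bookkeeping can be avoided. We add the local-optimality inequalities of the whole tree at once, and then examine one energy term at a time. A single telescoping inequality handles data, smoothness and label costs alike.

## 2 Review of Related Work

Let $\mathcal P$ be a finite, non-empty set of pixels and $\mathcal L$ a finite set of at least two labels. A labeling $f$ gives each pixel $p$ a label $f_p$. We say that $f$ *uses* a set $L\subseteq\mathcal L$ if some $f_p$ lies in $L$. We write $\delta_L(f)=1$ in that case and $\delta_L(f)=0$ otherwise. The energy is

$$
E(f)=\underbrace{\sum_{p\in\mathcal P}D_p(f_p)}_{D(f)}+\underbrace{\sum_{pq\in\mathcal N}w_{pq}V(f_p,f_q)}_{V(f)}+\underbrace{\sum_{L\in\mathcal H}H(L)\,\delta_L(f)}_{H(f)}, \tag{1}
$$

where $\mathcal N$ is a set of neighbouring pairs, $\mathcal H$ is a family of non-empty label sets, and $w_{pq},H(L)\ge0$. The three sums are the data, smoothness and label costs. The cost $V$ is *semi-metric* if it is symmetric, non-negative, and satisfies $V(\alpha,\alpha)=0$ for all $\alpha$.

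**Table 1** Move-making algorithms with approximation bounds.

| paper | smoothness costs | label costs | algorithm |
|---|---|---|---|
| Boykov et al. (2001) | metric | × | α-expansion |
| Kumar and Koller (2009) | r-HST metric | × | hierarchical graph cuts |
| Delong et al. (2012a) | metric | any subsets | α-expansion |
| Delong et al. (2012b) | h-metric | h-subsets | h-fusion |
| Veksler (2015) | Potts | × | hierarchical fusion |
| Dokania and Kumar (2015) | hierarchical $P^n$ Potts | × | hierarchical moves |
| Kumar and Dokania (2016) | semi-metric | × | rounding-based moves |

Table 1 places h-fusion among its relatives. Comparing a local minimum with moves built from the optimum goes back, for α-expansion, to Veksler (1999) and Boykov et al. (2001). Delong et al. (2012a) extended that analysis to label costs. Kumar and Koller (2009) fused labelings along a tree, and Dokania and Kumar (2015) analyzed a high-order version by induction on the tree. None of the other works in the table treats a label tree together with the label costs of (1).

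The closest work is Appendix B of Delong et al. (2012b). We take from it the test labelings (their $\hat f^{j\otimes i}$), the estimate of a branch by $b_k$ (their (34)), and the fact that a parent inherits its labels from its children (their (59)). We derive all that we need of these below. Adding test moves and then accounting for one client at a time is also standard in local search for facility location (Arya et al., 2004; Gupta and Tangwongsan, 2008). We know of no earlier short proof of the full h-fusion bound.

**Our contributions** For energies with non-negative data costs, semi-metric $V$ and hierarchical label costs,

a) we prove the h-fusion bound from one telescoping inequality, with no recursive estimate or restricted energies, and

b) we obtain the slightly better factor $\max(2c,c_2)$ at no extra effort.

Section 3 recalls hierarchical costs and the algorithm. Section 4 states and proves the bound, and Section 5 compares it with the original.

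## 3 Review of h-Fusion

The definitions and the algorithm in this section are those of Delong et al. (2012b).

### 3.1 Hierarchical costs

The labels are the leaves of a tree with root $r$, in which every internal node has at least two children. A node $i$ has parent $\pi(i)$ (if $i\neq r$) and set of children $\mathcal I(i)$. The labels in its subtree form the set $\mathcal L_i$. We write $\operatorname{lca}$ for the lowest common ancestor, and

$$
\operatorname{path}(k)=\{k,\pi(k),\pi(\pi(k)),\dots\}\setminus\{r\}.
$$

**Definition 1** A set $L\subseteq\mathcal L$ is an *h-subset* if, for each node $i$, the sets $L$ and $\mathcal L_i$ are disjoint or nested. Label costs are *hierarchical* if every $L\in\mathcal H$ is an h-subset.

Given an h-subset $L\ne\emptyset,\mathcal L$, let $k$ be the lowest node with $L\subsetneq\mathcal L_k$. The label set of each child of $k$ then lies inside $L$ or misses it. Hence

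$$
L=\bigcup_{i\in I(L)}\mathcal L_i\qquad\text{for a set of siblings } I(L)\subsetneq\mathcal I(k). \tag{2}
$$

**Definition 2** The cost $V$ is an *h-metric* if
$$V(\alpha_1,\alpha_2)+V(\beta,\gamma)\le V(\alpha_1,\gamma)+V(\beta,\alpha_2)$$
for all $i\ne r$, all $\alpha_1,\alpha_2\in\mathcal L_i$ and all $\beta,\gamma\in\mathcal L_{\pi(i)}\setminus\mathcal L_i$.

This condition lets the algorithm find its moves by graph cuts. Our proof does not use it.

### 3.2 How h-fusion works

The algorithm computes a labeling $\hat f^j$ at every node $j$ and outputs $\hat f=\hat f^r$. At a leaf, $\hat f^j$ gives every pixel the label $j$. At an internal node, each map $g:\mathcal P\to\mathcal I(j)$ selects a *fusion* $f(g)$ of the children's labelings, namely $f(g)_p=\hat f^{g_p}_p$. The algorithm builds an energy $E'$ on these maps.

**Observation 1** *With hierarchical label costs, $E'(g)=E(f(g))$ for every $g$.*

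Appendix A recalls the construction of $E'$ and checks this identity.

An *$i$-expansion* of $g$ sets $g_p$ to the child $i$ on an arbitrary set of pixels. The algorithm runs α-expansion on $E'$ to convergence, that is, until no expansion lowers $E'(g)$. It then sets $\hat f^j=f(g)$. We need only two consequences, valid for each node $i\neq r$.

**(F1)** All labels of $\hat f^i$ lie in $\mathcal L_i$. Wherever $\hat f^{\pi(i)}$ has a label in $\mathcal L_i$, it agrees with $\hat f^i$.

**(F2)** Overwriting $\hat f^{\pi(i)}$ with $\hat f^i$ on any set of pixels does not lower $E$.

Fact (F1) holds because a node copies its labels from its children, whose label sets are disjoint. Fact (F2) holds because such an overwrite is an $i$-expansion.

## 4 Approximation Bound of h-Fusion

We use the same two constants as Delong et al. (2012b).

**Definition 3** Put $b_\ell=0$ for each leaf $\ell$. For each internal node $j$ put

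$$
V_j^{\max}=\max_{\alpha,\beta\in\mathcal L_j}V(\alpha,\beta),\qquad
V_j^{\min}=\min_{\operatorname{lca}(\alpha,\beta)=j}V(\alpha,\beta),\qquad
b_j=V_j^{\max}+\max_{i\in\mathcal I(j)}b_i .
$$

The constants are

$$
c=\max_{j\text{ internal}}\frac{b_j}{V_j^{\min}},\qquad
c_2=\max_{L\ne\mathcal L,\;H(L)>0}|I(L)|-1 .
$$

Thus $b_j$ is the largest sum of the values $V^{\max}$ over the internal nodes of a downward path from $j$. We read $0/0$ as $1$, so $c\ge1$, and we take $c_2=0$ if no set $L$ qualifies. We assume that $c$ is finite, since otherwise there is no bound to prove.

**Theorem 1** *Let $E$ have semi-metric $V$ and hierarchical label costs, and let $\hat f$ be computed by h-fusion run to convergence. Then every labeling $f^*$ satisfies*

$$
E(\hat f)\le D(f^*)+2c\,V(f^*)+c_2H(f^*)+\sum_{L\in\mathcal H}H(L). \tag{3}
$$

*If also $D_p(\cdot)\ge0$ for all $p$, then*

$$
E(\hat f)\le\max(2c,c_2)\,E(f^*)+\sum_{L\in\mathcal H}H(L)\le(2c+c_2)\,E(f^*)+\sum_{L\in\mathcal H}H(L). \tag{4}
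$$

Taking $f^*$ to be a global minimum in (4) gives Theorem 5 of Delong et al. (2012b).

*Proof* For each node $i\ne r$ let $\mathcal P_i=\{p: f^*_p\in\mathcal L_i\}$. Let $\tilde f^i$ be the test labeling that equals $\hat f^i$ on $\mathcal P_i$ and $\hat f^{\pi(i)}$ elsewhere. For any real function $\theta$ of labelings, define

$$
\Delta_i\theta=\theta(\tilde f^i)-\theta(\hat f^{\pi(i)}),\qquad
C(\theta)=\theta(\hat f)+\sum_{i\ne r}\Delta_i\theta .
$$

By (F2), $E(\hat f)\le C(E)$. Since $C$ is linear, we may bound it on each term of (1) separately.

Suppose that $\theta(\tilde f^i)\le\theta(\hat f^i)$ for all $i\in\operatorname{path}(k)$. Then the sum of $\Delta_i\theta$ along this path is at most the telescoping sum $\sum_{i\in\operatorname{path}(k)}\big(\theta(\hat f^i)-\theta(\hat f^{\pi(i)})\big)=\theta(\hat f^k)-\theta(\hat f)$. Therefore

$$
C(\theta)\le\theta(\hat f^k)+\sum_{i\ne r,\;i\notin\operatorname{path}(k)}\Delta_i\theta. \tag{5}
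$$

It remains to choose $k$ for each kind of term.

**Part 1. Data costs.** Let $\theta(f)=D_p(f_p)$ and $k=f^*_p$. We have $p\in\mathcal P_i$ exactly when $i\in\operatorname{path}(k)$. So (5) applies, and $\Delta_i\theta=0$ off the path. Since $k$ is a leaf,

$$C(\theta)\le\theta(\hat f^k)=D_p(f^*_p).$$

**Part 2. Smoothness costs.** Let $\theta(f)=V(f_p,f_q)$ and $k=\operatorname{lca}(f^*_p,f^*_q)$. On the path both $p$ and $q$ lie in $\mathcal P_i$, so (5) applies. Off the path, $\Delta_i\theta=0$ unless $i$ lies on one of the two branches that lead from $k$ down to $f^*_p$ and to $f^*_q$. If $f^*_p=f^*_q$, the branches are empty and $C(\theta)\le V(f^*_p,f^*_q)=0$.

Otherwise, each branch node $i$ has $\Delta_i\theta\le V^{\max}_{\pi(i)}-\theta(\hat f^{\pi(i)})$, because $\tilde f^i$ takes its labels in $\mathcal L_{\pi(i)}$. The term subtracted at a child of $k$ cancels $\theta(\hat f^k)$ in (5). The other subtracted terms can be dropped, as $V\ge0$. The values $V^{\max}_{\pi(i)}$ along each branch sum to at most $b_k$, so

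$$C(\theta)\le2b_k\le2c\,V_k^{\min}\le2c\,V(f^*_p,f^*_q).$$

**Part 3. Label costs.** Let $\theta=\delta_L$ with $H(L)>0$. If $L=\mathcal L$, then $\theta$ is constant and $C(\theta)=1$. Otherwise let $k$ be the parent of the siblings $I(L)$ in (2). On the path we have $L\subseteq\mathcal L_i$, so by (F1), if $\tilde f^i$ uses $L$ then so does $\hat f^i$. Thus (5) applies. A node $i\neq r$ off the path is of one of three kinds.

- If $\mathcal L_i$ misses $L$, the overwrite introduces no label of $L$, so $\Delta_i\theta\le0$.
- If $i$ lies strictly below a member of $I(L)$, then $\hat f^{\pi(i)}$ already uses $L$, so $\Delta_i\theta\le0$.
- If $i\in I(L)$, then $\Delta_i\theta\le(1-\theta(\hat f^k))\,\delta_L(f^*)$, because $\theta\le1$ and $\mathcal P_i$ is empty unless $f^*$ uses $L$.

Since $|I(L)|\le c_2+1$ and $\theta(\hat f^k)$ is $0$ or $1$,

$$C(\theta)\le\theta(\hat f^k)+(1-\theta(\hat f^k))(c_2+1)\,\delta_L(f^*)\le1+c_2\,\delta_L(f^*).$$

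Adding the three parts with weights $1$, $w_{pq}$ and $H(L)$ gives (3). If $D_p\ge0$, then $D(f^*)$, $V(f^*)$ and $H(f^*)$ are all non-negative, and (4) follows from $c\ge1$ and $c_2\geq 0$. ■

## 5 Discussion

**Relation to the original proof** The original argument occupies displays (24)–(59) of Delong et al. (2012b). It cancels terms region by region before summing over the tree. It must then recover, from the unrolled recursion, how often each boundary edge and each label subset was counted. Summing first makes these counts explicit. An edge contributes along its two branches, and a label subset contributes at its siblings $I(L)$. Inequality (5) accounts for the path above them in both cases, and so replaces the recursion and the auxiliary lemma.

**The coefficient of the bound** Our gain in the constant is small. Display (50) of the original already amounts to (3) with $c_2+1$ in place of $c_2$.

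The coefficient $c_2$ in (3) cannot be lowered in general, as an instance modeled on their Example 3 shows. Take a flat tree on labels $\ell_1,\dots,\ell_{n+1}$, a Potts cost $V$, and pixels $p_1,\dots,p_n$ with no neighbours. Pixel $p_s$ pays $0$ for $\ell_s$, pays $1$ for $\ell_{n+1}$, and pays $2$ for any other label. The only label cost is $H(\{\ell_1,\dots,\ell_n\})=1$, so $c_2=n-1$. The constant labeling $\ell_{n+1}$ has energy $n$, and no expansion improves it. It attains equality in (3) against $f^*=(\ell_1,\dots,\ell_n)$.

Delong et al. call their bound tight and refer to Delong (2011) for examples. By (4), equality with the factor $2c+c_2$ is possible only if $c_2=0$ or $E(f^*)=0$.

**Stopping early** Suppose each call to α-expansion stops once no move gains more than $\varepsilon$. Then $\Delta_iE\ge-\varepsilon$ for each $i\ne r$, and the rest of the proof is unchanged. Bounds (3) and (4) hold with an extra $\varepsilon$ for each edge of the tree.

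## A (Proof of Observation 1)

This identity is Theorem 3 of Delong et al. (2012b). We check it so that nothing above depends on a result of that paper.

At node $j$, the data and smoothness terms of $E'(g)$ are by definition those of $E(f(g))$. For each $L\in\mathcal H$, the algorithm forms the sets

$$
J=\{i\in\mathcal I(j):\mathcal L_i\cap L\ne\emptyset\},\qquad
Q=\{p:\hat f^i_p\in L\text{ for some }i\in J\}.
$$

It charges $H(L)$ exactly when $g_p\in J$ for some $p\in Q$. We must show that this happens exactly when $f(g)$ uses $L$.

If $\hat f^{g_p}_p\in L$, then $g_p\in J$ and $p\in Q$. Conversely, let $p\in Q$ and $g_p=i\in J$. By Definition 1, either $\mathcal L_i\subseteq L$ or $L\subseteq\mathcal L_i$. In the first case $\hat f^i_p\in L$ at once. In the second case $J=\{i\}$, so $p\in Q$ again gives $\hat f^i_p\in L$. ■
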